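# On Multidimensional ℓ-Diversity with Local Recoding: Under ETH, the Ratio Must Grow Polynomially with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local recoding publishes a table by replacing groups of tuples with their bounding rectangles. For minimizing the largest perimeter, an approximation ratio linear in the number $d$ of quasi-identifiers is known. We show that a polynomial dependence on $d$ is necessary when the groups must be ℓ-diverse, with ℓ part of the input. Assuming the Exponential Time Hypothesis (ETH), for every sufficiently large *fixed* $d$, no polynomial-time algorithm has ratio $c\,d^{1/24}$, where $c>0$ is an absolute constant. Since ratio $4d$ is achievable, the best ratio under ETH is $d^{\Theta(1)}$.

## 1 Introduction

A publisher of personal data has to prevent readers from linking a person to a sensitive value through public attributes, called *quasi-identifiers*. Local recoding does this by dividing the tuples into groups and releasing only the range of each quasi-identifier within each group. The result is *k-anonymous* if every group has at least $k$ tuples.

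Large groups alone do not hide the sensitive value. In Table 1, pairing the first two tuples and the last two gives a 2-anonymous table that reveals every diagnosis. The standard remedy is *ℓ-diversity* [13, 17], under which no sensitive value occupies more than a $1/\ell$ fraction of a group. The last column shows a 2-diverse release.

| Age | Commute | Diagnosis | Published rectangle |
|---|---|---|---|
| 30 | 5 | flu | [30, 31] × [5, 20] |
| 32 | 6 | flu | [32, 35] × [6, 22] |
| 31 | 20 | asthma | [30, 31] × [5, 20] |
| 35 | 22 | asthma | [32, 35] × [6, 22] |

*Table 1. A table and a 2-diverse local recoding of it.*

Du, Xia, Tao, Zhang and Zhu [6] proposed judging a local recoding by its largest perimeter. For $k$-anonymity they gave a $6d$-approximation and a hardness factor of $5/4$, and they asked for better ratios. The main issue behind this gap is whether a guarantee has to deteriorate as attributes are added. We answer this for ℓ-diversity.

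- Under ETH, the ratio must be $\Omega(d^{1/24})$. This holds for each large fixed $d$, so the exponent of the running time may depend on $d$ arbitrarily. To our knowledge, it is the first lower bound for perimeter-based anonymization that is unbounded as a function of a fixed dimension.
- Ratio $4d$ follows from a known clustering algorithm. That algorithm approximates the largest *radius* within 2 in every dimension, so the lower bound separates the perimeter measure from the radius measure.

In our hard instances, both ℓ and the number of sensitive values grow with the table. The theorem makes no claim about constant ℓ or about plain $k$-anonymity.

Section 2 defines the problem. Section 3 proves the lower bound, and Section 4 gives the upper bound. Section 5 discusses earlier work and concludes.

## 2 Problem Definition

A dataset $S$ is a finite multiset of rational points in $\mathbb R^d$, each carrying a sensitive value.

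**Definition 1 (ℓ-Diverse Partition)** A partition of $S$ into clusters $S_1,S_2,\dots$ is *ℓ-diverse* if no sensitive value occurs more than $|S_i|/\ell$ times in any $S_i$.

**Definition 2 (MAXSIZE [6])** The *size* of an axis-parallel box is the sum of its $d$ side lengths. The *MAXSIZE* of a partition is the largest size of the minimum bounding box of a cluster.

Size is proportional to perimeter, so the two give the same approximation ratios. Two points in a box of size $L$ have $L_1$ distance at most $L$.

**Problem 1 (OPT-ℓ-DP)** Given $S$ and an integer ℓ, find an ℓ-diverse partition of minimum MAXSIZE, if one exists.

If all sensitive values are distinct, this is the problem of [6] with $k=\ell$. Call a cluster *simple* if it has at least ℓ tuples and no repeated sensitive value. The following fact is standard (compare [17]).

**Lemma 1** *Every ℓ-diverse partition can be refined into simple clusters.*

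*Proof.* Sort a cluster of $g$ tuples by sensitive value, and deal them cyclically into $\lfloor g/\ell\rfloor$ parts. Each part gets at least ℓ tuples. No value occurs more than $\lfloor g/\ell\rfloor$ times, so none repeats within a part. ∎

## 3 Hardness of the Problem

We use ETH in the form that 3SAT formulas of size $m$ cannot be decided in time $2^{o(m)}$ [9].

**Theorem 1** *Assume ETH. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, OPT-ℓ-DP in $\mathbb R^d$ has no polynomial-time algorithm with ratio $c\,d^{1/24}$.*

**Theorem 2** *For every integer $L\ge5$ there are a dimension $d(L)=O(L^{24})$ and a deterministic $2^{o(m)}$-time algorithm with the following behavior. Given a 3SAT formula of size $m$, it either decides the formula or outputs an instance of OPT-ℓ-DP in $\mathbb R^{d(L)}$ such that:*

1. *if the formula is satisfiable, some ℓ-diverse partition has MAXSIZE at most $5$;*
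2. *otherwise, no ℓ-diverse partition has MAXSIZE at most $L$.*

Theorem 1 follows by taking $L=\Theta(d^{1/24})$ and padding with zero coordinates. A polynomial-time algorithm with ratio $L/5$ would then decide 3SAT in time $2^{o(m)}$.

The idea of the reduction is as follows. Tuples with the same sensitive value must lie in different simple clusters. If a region contains more such tuples than clusters, then clusters from outside must reach into it. In the intended solution, they do so according to an encoded satisfying assignment.

The difficulty is that a larger box can contain a neighbor's entire box and ignore the encoding. We therefore build $q$ families of regions whose boundaries all cross the same gadgets. Containing a neighbor's box helps for only $O(L^2)$ of these families, and $q$ will be much larger than that.

Fix $L$ and put
$$W=5L,\qquad \lambda=2W^2,\qquad \Lambda=32W\lambda,\qquad \sigma=4\Lambda,\qquad \rho=400L^2+1,$$
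$$q=(13000\,\Lambda^2W\lambda\rho)^2=O(L^{22}).$$
Constants may depend on $L$, except in bounds on the dimension.

### 3.1 Anchors and tests

An *anchored instance* consists of a multiset of points called *anchors* and a list of *tests*. Each test is a multiset of points called *tokens*.

A *solution of size $T$* gives each anchor a box of size at most $T$ that contains it, in such a way that every test is *passed*. A test is passed if its tokens can be assigned to distinct anchors whose boxes contain them.

**Lemma 2** *An anchored instance can be converted in polynomial time to an instance of OPT-ℓ-DP in the same dimension. For every $T$, the former has a solution of size $T$ if and only if the latter has an ℓ-diverse partition of MAXSIZE at most $T$.*

*Proof.* Suppose there are $M$ anchors, and let ℓ be one more than the total number of tokens. Create ℓ *base* values, each with one tuple at every anchor. For each test, create a further value with one tuple at every token.

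Given a solution, cluster the base tuples of each anchor with the tokens assigned to it. These clusters are simple and lie in the given boxes.

Conversely, refine an ℓ-diverse partition by Lemma 1. There are fewer than $(M+1)\ell$ tuples, so there are at most $M$ clusters. The $M$ tuples of the first base value lie in different clusters, which gives a bijection between anchors and clusters. The tokens of each test also lie in different clusters. The bounding boxes therefore form a solution. ∎

### 3.2 Placing constraints on a grid

A *label cover* instance is a bipartite graph with a constraint on the two endpoint labels of each edge. We use the following theorem.

**Fact 1 (Moshkovitz and Raz [14])** *For every $\delta>0$ there are a finite label set and a polynomial-time reduction from 3SAT formulas of size $m$ to biregular label cover instances with $N\le m^{1+o(1)}$ edges. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $\delta$ fraction of the edges.*

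Apply it with $\delta=\frac14(2\Lambda)^{-2q}$. If $N$ is bounded, or one side has fewer than $N^{0.9}$ vertices, we decide the formula by trying all labelings of the smaller side. We may thus assume that $N$ is large and that all degrees are at most $N^{0.1}$.

Let $n$ be the largest power of two with $n^{2q}\le N^{0.1}$. The *grid* is $G=(\mathbb Z_2^{\log_2 n})^{2q}$, and it has $B=n^{2q}$ points. A *line in direction $j$* consists of the $n$ points obtained by varying coordinate $j$ and fixing the others.

We need a map $\varphi$ from vertices to $G$ with the following property. For every pair $(z,z')$, the number of edges $(u,v)$ with $\varphi(u)=z$ and $\varphi(v)=z'$ lies between $N/(2B^2)$ and $2N/B^2$.

For a 4-wise independent random map, each of these counts has mean $N/B^2$ and variance at most $2N^{1.1}$. By Chebyshev's inequality, some count fails with probability at most $8B^6N^{-0.9}<1$. Hence we can find $\varphi$ by searching a 4-wise independent family of polynomial size.

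The *route* from $z$ to $z'$ is the sequence $z=z^0,z^1,\dots,z^{2q}=z'$, where $z^j$ takes its first $j$ coordinates from $z'$ and the rest from $z$. It *uses* the line in direction $j$ through $z^{j-1}$ and $z^j$, for each $j$. An edge $(u,v)$ *belongs to* every line used by the route from $\varphi(u)$ to $\varphi(v)$.

Each line is used by $nB$ routes. So the set $E(z)$ of edges belonging to lines through $z$ has size at most
$$K=4qnN/B.$$
A *view* at $z$ is a labeling of the endpoints of $E(z)$ that satisfies $E(z)$. Views at two points of a line *agree* if they coincide on the endpoints of the edges belonging to that line.

Suppose each point of a set $U\subseteq G$ has a list of at most $\Lambda$ views. A *star* consists of a *center* in $U$ and at most $\Lambda$ other points of $U$, called *leaves*, each collinear with the center. We require that for every view listed at the center, some leaf lists no view that agrees with it. A point with an empty list is a star by itself.

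**Lemma 3** *If the formula is unsatisfiable and $|U|\ge3B/4$, there are at least $B/(8\Lambda)$ pairwise disjoint stars.*

*Proof.* Suppose a maximal family of disjoint stars is smaller. It covers at most $B/4$ points, so it leaves a set $X\subseteq U$ with $|X|\ge B/2$ that contains no star. Each $z\in X$ therefore lists a view $x_z$ that agrees with some listed view at every collinear point of $X$.

Let $f_j(z)$ consist of the line through $z$ in direction $j$ together with the restriction of $x_z$ to the edges belonging to that line. On a given line, all these restrictions occur in the list of any one point of $X$ on the line. Thus $f_j$ takes at most $\Lambda B/n$ values.

Katz and Tao [11, Lemma 2.1] show that, for any maps $f_j:X\to A_j$ between finite sets ($1\le j\le g$), at least $|X|^{g+1}/\prod_j|A_j|$ sequences $(z^0,\dots,z^g)$ satisfy $f_j(z^{j-1})=f_j(z^j)$ for all $j$. With $g=2q$, we get at least
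$$\frac B2\left(\frac n{2\Lambda}\right)^{2q}=2\delta B^2$$
such sequences. Each is the route between its endpoints, so their endpoint pairs are distinct.

Label every vertex $u$ with $\varphi(u)\in X$ according to $x_{\varphi(u)}$, and label the other vertices arbitrarily. If an edge follows one of the counted routes, then all views along the route give its endpoints the same labels, so the edge is satisfied. At least $2\delta B^2\cdot N/(2B^2)=\delta N$ edges are satisfied, contradicting Fact 1. ∎

### 3.3 Hubs, ports and slices

A *hub* is a pair $(z,y)\in G\times\{0,1\}^q$. Its *ports* are the tuples
$$(z,y,t,s,r),\qquad t\in G,\quad s\in\{0,1\}^{3q},\quad 1\le r\le R.$$
We call $s$ the *corner* of the port. Each hub has $F=2^{3q}BR$ ports, and $\Pi=2^qBF$ is the total number of ports. Take the least $R$ with $F\ge C_0K$, where $C_0$ is a sufficiently large constant. Since $B\le K$, we have $F=\Theta(K)$.

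Define commuting involutions $\nu_1,\dots,\nu_{3q}$ on the ports:

- for $j\le2q$, the map $\nu_j$ adds $t_j$ to $z_j$ and flips $s_j$;
- for $i\le q$, the map $\nu_{2q+i}$ flips $y_i$ and $s_{2q+i}$.

Their orbits are called *cubes*. A cube has exactly one port with each corner.

A *slice of type $i$*, for $1\le i\le q$, is the set of hubs with prescribed values of $z_{2i-1}$, $z_{2i}$ and $y_i$. A port belongs to a slice if its hub does. Relative to type $i$, the *mirror* of a hub is obtained by flipping $y_i$, and the mirror of a port $\pi$ is $\nu_{2q+i}\pi$.

Let $E(Z)$ be the union of $E(z)$ over the hubs $(z,y)$ of a slice $Z$. A slice has $O(B/n^2)$ hubs. Hence both $|E(Z)|$ and the number of its ports are $O(N/n)$.

There are $2^{O(K)}$ views at each grid point. Encode them by words in $\{1,\dots,\sigma\}^F$, any two of which agree in at most $2F/\sigma$ positions. By the Chernoff bound, each chosen word excludes at most an $e^{-F/(3\sigma)}$ fraction of all words. A greedy search therefore succeeds in time $2^{O(F)}$ when $C_0$ is large.

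Index the positions of a word by $(t,s,r)$. A view at $z$ then gives a *symbol* to each port of every hub $(z,y)$.

### 3.4 The embedding

A *tag* is a pair $(s,b)$ with $s\in\{0,1\}^{3q}$ and $0\le b\le\sigma$. Within a cube, $(s,0)$ is the *name* of the port with corner $s$. A *tag set* is a set of one or two tags.

**Lemma 4** *There are $u_1,u_2=O(q)$ and $u_3=O(L^2q)$ for which the following objects exist.*

*(a) A $u_1\times3q$ matrix $A$ with entries $\pm1/u_1$, such that $\|As-As'\|_1\ge\sqrt h/20$ whenever the corners $s,s'$ differ in $h$ positions.*

*(b) Vectors $e(s)\in\{\pm1/u_2\}^{u_2}$, one for each corner, any two of which differ in at least $u_2/4$ positions.*

*(c) Sets $C(\alpha)\subseteq\{1,\dots,u_3\}$ of size at most $2u_3/W$, one for each tag $\alpha$, with the following property. For any $W^2$ pairwise disjoint tag sets $J$, the sets $\bigcap_{\alpha\in J}C(\alpha)$ together cover at least $u_3/2$ elements.*

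*Proof.* Choose all signs independently at random.

For (a), the inner product of a random sign vector with $s-s'$ has second moment $h$ and fourth moment at most $3h^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt h/2$ with probability at least $3/16$. This happens in at least a tenth of the rows, except with probability $e^{-\Omega(u_1)}$. For (b), a given pair fails with probability $e^{-\Omega(u_2)}$. In both cases, take a union bound over at most $2^{6q}$ pairs.

For (c), put each element in each $C(\alpha)$ independently with probability $1/W$. A fixed family of $W^2$ disjoint tag sets covers each element independently with probability at least $1-1/e$. It thus fails with probability $e^{-\Omega(u_3)}$, and there are $2^{O(L^2q)}$ families. Each of the $2^{O(q)}$ size bounds fails with probability at most $e^{-u_3/(3W)}$. ∎

We work in dimension $d(L)=u_1+u_2+3+u_3=O(L^{24})$. The last $u_3$ coordinates of a point are its *tag part*, and the others are its *position*. A point *carries* the tag set $J$ if its tag part is $W/(2u_3)$ times the indicator vector of $\bigcap_{\alpha\in J}C(\alpha)$.

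Number the cubes and the hubs by positive integers. Consider a port $\pi$ with corner $s$, cube number $\gamma$ and hub number $\eta$. Its *track* is the four-leg polygonal path through the following positions:

1. $(As,\ 0,\ W\gamma,\ 0,\ 0)$;
2. $(As,\ We(s),\ W\gamma,\ 0,\ 0)$;
3. $(As,\ We(s),\ W\gamma,\ W\eta,\ 0)$;
4. $(As,\ We(s),\ W\gamma,\ W\eta,\ W)$;
5. $(0,\ 0,\ 0,\ W\eta,\ W)$.

All tracks of a hub end at the same position. Divide each leg into the least number of equal steps of $L_1$ length at most 1. This gives *nodes* $p_0,\dots,p_k$, and the first leg has exactly $W$ steps.

Put an anchor with tag part zero at each of $p_0,\dots,p_{k-1}$. The anchor at $p_0$ is the *head*, and the anchors at $p_0,\dots,p_{W-1}$ are *near*. An anchor belongs to a slice if its port does.

**Lemma 5** *If two nodes on tracks of different hubs are within $L_1$ distance $L$, then their ports lie in the same cube, and both nodes have index less than $W$.*

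*Proof.* A node on the fourth leg has final coordinates $(W\eta,W)$. Every node of another hub differs from it by at least $W$ in one of these two coordinates. So both nodes lie on the first three legs, and the coordinate $W\gamma$ forces their cubes to coincide.

Their corners $s,s'$ are then distinct. Their second components are $a\,e(s)$ and $a'e(s')$, where $a,a'$ are their indices capped at $W$. By Lemma 4(b), $(a+a')/4\le L$. Hence $a,a'<W$. ∎

We use three kinds of tokens on the track of $\pi$.

- A *track token* lies at one of $p_1,\dots,p_{k-1}$ and carries $\{(s,0)\}$.
- A *hub token* lies at $p_k$ and has tag part zero.
- A *head token* lies at $p_0$. It is *addressed to* a port $\nu_j\pi$ and has a *guess* $b\in\{0,\dots,\sigma\}$. It carries $\{(s,0),(s',b)\}$, where $s'$ is the corner of $\nu_j\pi$.

Given a symbol $b$ for $\pi$, we define the *intended boxes* of its anchors.

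- For the anchor at $p_a$, take the bounding box of the positions $p_a$ and $p_{a+1}$. In the tag part, allow $[0,W/(2u_3)]$ on the coordinates in $C(s,0)$ and only zero elsewhere. This box has size at most 2.
- For the head, enlarge this box in two ways. Allow the same interval on the coordinates in $C(s,b)$, and extend each of the first $u_1$ coordinates by $1/u_1$ in both directions. The size is now at most 5.

**Lemma 6** *With the intended boxes, the anchors of $\pi$ can take one track token at each of $p_1,\dots,p_{k-1}$, together with any one of the following:*

- *a hub token at the hub of $\pi$;*
- *a head token of $\pi$;*
- *a head token addressed to $\pi$ whose guess is $0$ or the symbol of $\pi$.*

*Proof.* In the first case, assign the token at $p_a$ to the anchor at $p_{a-1}$ for $1\le a\le k$. In the other cases, assign each track token to the anchor at its own node, and assign the head token to the head. The head's box contains this token, because flipping one bit of $s$ changes each coordinate of $As$ by $1/u_1$. ∎

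### 3.5 The reduction

A *candidate test* on a slice $Z$ consists of:

- one copy of every track token of every port of $Z$;
- at most one head token for each port of $Z$;
- at most $2F$ hub tokens at each hub of $Z$.

A labeling that satisfies $E(Z)$ determines symbols for the ports of $Z$ and their mirrors, and hence intended boxes for their anchors. A candidate is *safe* if, for every such labeling, these boxes pass it.

> **Reduction**
>
> 1. Build the label cover instance and place it on the grid.
> 2. Build the ports, tracks and anchors.
> 3. For every slice, enumerate all candidate tests and keep the safe ones.
> 4. Convert the resulting anchored instance by Lemma 2.

*Figure 1. The reduction from 3SAT.*

There are polynomially many anchors and slices. Each slice has $2^{O(N/n)}$ candidates and $2^{O(N/n)}$ labelings, and each check is a bipartite matching problem. The total time is $2^{O(N/n)}$. This is $2^{o(m)}$, because $n=N^{\Omega(1)}$ and $N\le m^{1+o(1)}$.

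If the formula is satisfiable, take the intended boxes of a labeling that satisfies every edge. They pass all safe tests by definition. This proves part 1 of Theorem 2.

### 3.6 The unsatisfiable case

Suppose the formula is unsatisfiable, but the anchored instance has a solution of size $L$. We first extract short lists from its boxes, and then construct safe tests that it cannot pass.

For a near anchor $a$, consider all possible track and head tokens that lie in its box and on the first leg of a track of its cube. Choose a maximal family of these tokens with pairwise disjoint tag sets. Let $T(a)$ be the union of those tag sets. By maximality, each of the tokens considered has a tag in $T(a)$.

The anchor has tag part zero. By Lemma 4(c), a family of $W^2$ tokens would force its box to have size at least $W/4>L$. Therefore $|T(a)|\le\lambda$.

The *list* of a port with corner $s$ consists of the symbols $b\ge1$ such that $(s,b)\in T(a)$ for some near anchor $a$ of its cube. The total length of all lists is at most $\Pi W\lambda$.

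Call a candidate test on $Z$ *guarded* if each of its head tokens satisfies one of two conditions:

- its guess is 0, and it is addressed to a port of $Z$;
- its guess is nonzero and is absent from the list of its addressee.

The *surplus* of a test on $Z$ is its number of tokens minus the number of anchors of $Z$.

**Lemma 7** *Choose one safe guarded test on each slice. Their surpluses sum to at most $\Pi W\lambda\rho$.*

*Proof.* Call $(a,Z)$ a *leak* if $a$ is a near anchor outside $Z$ and $T(a)$ contains the name of a port of $Z$ in the cube of $a$.

Suppose the box of an anchor $a$ outside $Z$ contains a token of the test on $Z$. By Lemma 5, the anchor is near, and the token is among those used to define $T(a)$. So one of its tags lies in $T(a)$. Since the test is guarded, that tag is the name of a port of $Z$. Thus $(a,Z)$ is a leak. The solution passes the test, so the surplus is at most the number of leaks involving $Z$.

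It remains to count leaks. By Lemma 4(a), each corner named in $T(a)$ differs from the corner of $a$ in at most $400L^2+1=\rho$ positions. The extra position accounts for addressees. Two ports of a cube lie in different slices of type $i$ only if their corners differ in position $2i-1$, $2i$ or $2q+i$. Each name therefore causes at most $\rho$ leaks. There are $\Pi W$ near anchors, with at most $\lambda$ names each. ∎

Call a hub *light* if the lists of its ports have total length at most $8W\lambda F=\Lambda F/4$. At most one eighth of the hubs are not light. A view is *listed* at a light hub if, for at least $F/2$ of the hub's ports, the symbol given by the view is in the port's list.

A light hub lists fewer than $\Lambda$ views. Otherwise, inclusion–exclusion applied to $\Lambda$ codewords would make its total list length at least
$$\frac{\Lambda F}{2}-\binom\Lambda2\frac{2F}{\sigma}>\frac{\Lambda F}4 .$$

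For at least half of the vectors $y$, at least three quarters of the hubs $(z,y)$ are light. Apply Lemma 3 separately for each such $y$. This gives a family of at least
$$2^{q-1}\frac B{8\Lambda}=\frac{\Pi}{16\Lambda F} \tag{1}$$
disjoint stars of hubs. Fix this family, and set
$$D=\left\lfloor \frac F{200\Lambda\sqrt q}\right\rfloor .$$
For large $N$, we have $D\ge F/(400\Lambda\sqrt q)$ and $D/n=\Omega(N^{0.9})$.

**Lemma 8** *If a slice $Z$ contains the mirrors of $g$ of these stars, then there is a safe guarded test on $Z$ with surplus $gD$.*

*Proof.* Throughout this proof, centers and leaves refer to the mirrored stars, which lie in $Z$. A line of hubs is a grid line with $y$ fixed. We will place $D$ extra tokens at each center and allow them to leave $Z$ through any member of its star.

*Step 1: requesting paths.* Consider a line containing $h\ge1$ center–leaf pairs. It lies in $Z$, and the $h$ leaves are distinct. Its *relays* are these leaves if $h\ge n/\sqrt q$, and all $n$ of its hubs otherwise. In either case, the number $w$ of relays is at least $n/\sqrt q$.

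For each pair and each relay, request $\lceil D/w\rceil\le2D/w$ arcs from the center to the relay, and equally many from the relay to the leaf. Omit arcs whose ends coincide. Each pair thus has at least $D$ paths, and no arc is shared by two paths.

Let $x(v,v')$ be the number of arcs requested between hubs $v$ and $v'$, in either direction. Every hub is in at most $\Lambda$ pairs, so
$$x(v,v')\le 2\Lambda\cdot\frac{2D\sqrt q}{n}\le\frac F{50n}. \tag{2}$$

Next count the arcs at a hub $v$.

- As a center or leaf, it meets at most $2\Lambda D$ arcs.
- It is a relay on at most one line with $h\ge n/\sqrt q$, because it is the leaf of at most one pair. This contributes at most $4D$ arcs.
- Each of its other lines contributes at most $4D/\sqrt q$ arcs, and it lies on $2q$ lines.

Consequently,
$$\sum_{v'}x(v,v')\le(2\Lambda+4+8\sqrt q)D\le4\Lambda\sqrt q\,D\le\frac F{50}. \tag{3}$$

*Step 2: assigning ports.* A *link* is a pair $\{\pi,\nu_j\pi\}$ with $j\le2q$. Exactly $F/n$ links join two distinct collinear hubs $v,v'$. Mark each of them independently with probability $4n\,x(v,v')/F$, which is less than 1 by (2). *Keep* a marked link if it shares no port with another marked link.

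By (3), a uniformly random port of a hub meets at most $0.08$ marked links in expectation. The coordinates of $t$ are independent, so the same bound holds for links in directions other than $j$ after conditioning on $t_j$. The expected number of kept links between $v$ and $v'$ is therefore at least
$$4x(v,v')(1-0.16)\ge3x(v,v').$$

Each port of $Z$ that meets no marked link now draws a uniform guess from $\{1,\dots,\sigma\}$. It becomes an *exit* if the guess is absent from the list of its mirror. An exit is *correct* for a view if its guess equals the symbol that the view gives to its mirror.

Suppose the mirror of $v$ is light, and consider a view not listed there. More than $F/2$ ports of the mirror do not list their symbol under this view. The expected number of correct exits at $v$ is thus at least $(0.5-0.08)F/\sigma$.

Both kinds of count are sums, over cubes, of independent variables in $[0,2^{3q}]$. Such a sum with mean $\mu$ is less than $\mu/2$ with probability at most $\exp(-\mu/(8\cdot2^{3q}))$.

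Every nonzero $x(v,v')$ is at least $D/n=\Omega(N^{0.9})$. There are polynomially many hubs, each with $2^{O(K)}$ views, and $F\ge C_0K$. For large $C_0$ and $N$, a union bound gives an outcome with both of the following properties.

- **(i)** At least $x(v,v')$ links are kept between every two hubs $v,v'$.
- **(ii)** If the mirror of $v$ is light, then for every view not listed there, $v$ has at least $F/(5\sigma)\ge D$ correct exits.

Fix this outcome, and realize the requested arcs by distinct kept links. No port is used by two arcs, or by an arc and an exit.

*Step 3: the test.* Include all track tokens of $Z$, and give each port one more token as follows.

- The starting port of an arc gets a head token addressed to the ending port, with guess 0.
- An exit gets a head token addressed to its mirror, with the guess it drew.
- Every other port gets a hub token.

Each port now has as many tokens as anchors. Add $D$ hub tokens at every center. The result is a guarded candidate with surplus $gD$.

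*Step 4: safety.* Take any labeling that satisfies $E(Z)$. It induces views that agree at collinear points.

Every star has a member $v$ whose induced view is not listed at its mirror. Indeed, either the center is such a member, or the definition of a star supplies a leaf whose mirror lists no view agreeing with the center's. By (ii), $v$ has $D$ correct exits. Unless $v$ is the center, Step 1 supplies $D$ paths from the center to $v$.

By Lemma 6, each track can initially take its own tokens. Only the $D$ extra tokens at each center remain unassigned.

An arc from $\pi$ to $\pi'$ moves one unassigned token between their hubs. The track of $\pi$ takes the unassigned hub token and releases its head token. The track of $\pi'$ takes that head token and releases its own hub token. Lemma 6 permits both changes.

A correct exit disposes of one unassigned token. Its track takes that token and releases its head token, which the head of its mirror then takes. Different exits have different mirrors, all outside $Z$.

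Applying these changes along the chosen paths and exits assigns every token. Hence the test is safe. ∎

*Proof of Theorem 2, part 2.* The leaves of a star use at most $\Lambda$ directions. For at least $q-\Lambda\ge q/2$ types, the star therefore lies within a single slice, and so does its mirror. By (1) and Lemma 8, we can choose safe guarded tests, one per slice, with total surplus at least
$$\frac q2\cdot\frac{\Pi}{16\Lambda F}\cdot D\ \ge\ \frac{\Pi\sqrt q}{12800\,\Lambda^2}\ >\ \Pi W\lambda\rho .$$
This contradicts Lemma 7. The anchored instance has no solution of size $L$, and Lemma 2 completes the proof. ∎

## 4 An Upper Bound

Li, Yi and Zhang [12] give a polynomial-time 2-approximation, in any metric space, for partitioning points into simple clusters while minimizing the largest radius. The following is a direct consequence.

**Theorem 3** *OPT-ℓ-DP has a polynomial-time $4d$-approximation.*

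*Proof.* Let $T$ be the optimal MAXSIZE. By Lemma 1, some partition into simple clusters has $L_\infty$ radius at most $T$. Under this metric, the algorithm of [12] returns clusters of radius at most $2T$. Each side of each bounding box then has length at most $4T$. ∎

## 5 Related Work and Conclusions

The MAXSIZE objective and the question of its approximability come from Du et al. [6]. Other fixed-dimensional hardness results for clustering with lower bounds, such as that of Ene, Har-Peled and Raichel [7], also give constant factors. Machanavajjhala et al. [13] introduced ℓ-diversity, and we use the frequency form found in [17]. Xiao, Yi and Tao [18] study it under suppression, proving NP-hardness and an $\ell d$-approximation. The closest geometric work is [12], where the ratio for the radius objective is independent of the dimension.

Several ingredients of the proof have precedents.

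- Routing constraints through a fixed network is a standard PCP technique [15, 5, 3], and Barto and Kozik [4] study the satisfaction of constraints by short lists.
- Subexponential reductions from ETH appear in [1].
- Codes are used to create approximation gaps in [2, 10].
- Lemma 4(a) is an elementary case of embedding Euclidean space in $L_1$ [8].
- Routing through relays follows Valiant and Brebner [16].

The new part is the use of sensitive values as counting constraints across many overlapping cuts. This allows a hard instance to be represented in a fixed dimension while resisting boxes that are far larger than the optimal ones.

We have shown that, under ETH and with ℓ in the input, the best polynomial-time ratio for ℓ-diverse local recoding in fixed dimension $d$ lies between $\Omega(d^{1/24})$ and $4d$. Two directions remain. The first is to determine the exponent, which we have not optimized. The second is to obtain the lower bound from $P\ne NP$, or with only a few sensitive values.
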